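# Greedy Star Selection for the Uniform Metric Labeling Problem: The Best Deterministic Factor Is Θ(log n / log log n)

Claude

*Autonomous unpublished manuscript*

Bracht, Meira, and Miyazawa label $n$ objects by repeatedly selecting a star, that is, a label together with a set of objects. They select by amortized cost and show that this rule has approximation factor $\Theta(\log n)$. We determine, up to a constant, how much can be gained by changing the rule. We allow any deterministic rule that ranks each star using the star's own costs, all separation costs, and the earlier selections, and then irrevocably accepts the best one. Running time is not restricted. Every such rule has factor $\Omega(\log n/\log\log n)$, even on weighted grids with $n+2$ labels. We also give a rule with factor $O(\log n/\log\log n)$ on all instances. It is guided by a dual linear program and is not claimed to run in polynomial time.

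Categories and Subject Descriptors: G.2.2 [**Discrete Mathematics**]: Graph Theory; F.2.2 [**Analysis of Algorithms and Problem Complexity**]: Nonnumerical Algorithms and Problems

General Terms: Algorithms, Theory

Additional Key Words and Phrases: Graph labeling, priority algorithms, lower bounds

## 1. INTRODUCTION

An instance of the *Uniform Metric Labeling Problem (UMLP)* has a set $P$ of $n$ objects, a set $L$ of labels, assignment costs $c_{ul}\ge0$, and symmetric separation costs $w_{uv}\ge0$. The cost $val(\phi)$ of a labeling $\phi:P\to L$ is $\sum_u c_{u\phi(u)}$ plus the sum of $w_{uv}$ over the unordered pairs with $\phi(u)\ne\phi(v)$. We write OPT for the least cost. In image restoration the objects are pixels, and $w$ is supported on the edges of a grid.

Kleinberg and Tardos [1999] obtained factor 2 by rounding a linear program. Local search by minimum cuts gives essentially the same factor [Gupta and Tardos 2000; Boykov et al. 2001]. Under the Unique Games Conjecture, no smaller constant is achievable in polynomial time unless P = NP [Manokaran et al. 2008].

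Bracht et al. [2006] proposed a greedy alternative, GUL. It treats the *stars* $(l,S)$, with $l\in L$ and $\emptyset\neq S\subseteq P$, as the sets of a Set Cover instance, and repeatedly takes a star of small cost per newly covered object. They proved a factor $O(\log n)$ and showed that it is tight when the minimum amortized cost is always chosen. Their example concerns that one rule. It leaves open whether another rule achieves a constant factor, as greedy star selection does for metric facility location [Jain et al. 2003].

The standard setting for such questions is the adaptive priority model of Borodin et al. [2003]. In this model, Angelopoulos and Borodin [2004] proved an $\Omega(\log n)$ lower bound for general Set Cover. That bound does not apply to stars, whose costs must come from the cuts of a single graph. We know of no earlier lower bound for arbitrary star selection rules for the UMLP, and of no earlier rule with factor $o(\log n)$.

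In this paper we show that the best factor of a deterministic star selection rule, with unrestricted running time, is $\Theta(\log n/\log\log n)$. Thus changing the rule of GUL can gain a factor of order $\log\log n$, and no more. For greedy selection, the UMLP lies strictly between metric facility location and Set Cover.

Section 2 defines the rules and studies an auxiliary linear program. Section 3 presents the new rule. Section 4 proves the lower bound and is independent of Section 3. Section 5 lists open questions.

## 2. STAR RULES AND A FRACTIONAL PARTITION PROBLEM

For disjoint sets let $w(A,B)=\sum_{u\in A,v\in B}w_{uv}$. For $A\subseteq U\subseteq P$ let
$$\delta_U(A)=w(A,U\setminus A),\qquad c(l,A)=\sum_{u\in A}c_{ul},\qquad f_U(l,A)=c(l,A)+\delta_U(A).$$

A *record* is a triple $(l,S,a)$ with $l\in L$, $\emptyset\ne S\subseteq P$, and $a\in\mathbb R_{\ge0}^S$. It is a *star of the instance* if $a_u=c_{ul}$ for all $u\in S$. A *star rule* starts with the set $U=P$ of unassigned objects and repeats the following steps until $U=\emptyset$.

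1. It orders all records with $S\cap U\ne\emptyset$. The order is strict and total, and is an arbitrary deterministic function of $P$, $L$, $w$, and the records selected so far.
2. The first record that is a star of the instance is *selected*. The objects of $S\cap U$ receive label $l$ and leave $U$.

This is an adaptive priority algorithm that knows $w$ and accepts every item it receives. Some restriction on discarding is needed, since inspecting the stars $(l,P)$ would reveal the whole instance. With exact selection, GUL is the star rule that orders by $f_P(l,S)/|S\cap U|$.

Our algorithm measures its progress by how cheaply the unassigned objects can be cut into small pieces. For $t>0$, let $\Psi_t(U)$ be the value of the following program, whose variables are indexed by the nonempty sets $A\subseteq U$:
$$\begin{aligned}\text{minimize}\quad&\sum_A x_A\big(\delta_U(A)+t|A|^2\big)\\ \text{s.t.}\quad&\sum_{A\ni u}x_A=1\quad\forall u\in U,\qquad x\ge0.\end{aligned}$$
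Put $\Psi_t(\emptyset)=0$. The dual has variables $\alpha_u$ of arbitrary sign. With $\alpha(A)=\sum_{u\in A}\alpha_u$, it reads
$$\text{maximize}\quad\alpha(U)\qquad\text{s.t.}\quad\alpha(A)\le\delta_U(A)+t|A|^2\quad\forall A\subseteq U.\tag{1}$$
Neither program involves the assignment costs.

LEMMA 1. *The following hold.*

(i) $t|U|\le\Psi_t(U)\le t|U|^2$.

(ii) *For every partition $U_1,\dots,U_k$ of $U$,*
$$\sum_i\Psi_t(U_i)\le\Psi_t(U)\le\sum_i\big(\Psi_t(U_i)+\delta_U(U_i)\big).$$

(iii) *Some partition $\mathcal W$ of $U$ satisfies $\kappa+t\sum_{W\in\mathcal W}|W|^2\le\Psi_t(U)$, where $\kappa$ is the total weight between different parts.*

(iv) *If $\alpha$ is optimal in (1), then $\Psi_t(V)\le\alpha(V)+\delta_U(V)$ for all $V\subseteq U$.*

PROOF. (i) Every feasible $x$ has $\sum_A x_A|A|=|U|$, and $x_U=1$ is feasible.

(ii) For the first inequality, intersect the sets of an optimal solution with each $U_i$. We have $\sum_i\delta_{U_i}(A\cap U_i)\le\delta_U(A)$ and $\sum_i|A\cap U_i|^2\le|A|^2$. For the second, combine optimal solutions for the sets $U_i$. The cost of the $i$th solution rises by $\sum_Ax_A\,w(A,U\setminus U_i)=\delta_U(U_i)$.

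(iii) We use the rounding idea of Kleinberg and Tardos [1999]. Draw sets independently with probabilities proportional to an optimal $x$, and group the objects by the first draw containing them. The first set containing $u$ is $A$ with probability $x_A$, for $A\ni u$. Hence the expectation of $\sum_W|W|^2$ is at most $\sum_u\sum_{A\ni u}x_A|A|=\sum_Ax_A|A|^2$.

A pair is separated exactly when the first set meeting it contains only one of its members. The sets meeting the pair have total $x$-value at least 1. So the probability of separation is at most the total $x$-value of the sets containing exactly one member. Thus the expectation of $\kappa$ is at most $\sum_Ax_A\delta_U(A)$.

(iv) Let $S=U\setminus V$. Adding the constraints of (1), weighted by an optimal primal solution for $S$, gives $\alpha(S)\le\Psi_t(S)+\delta_U(S)$. By (ii) and duality,
$$\Psi_t(V)\le\alpha(U)-\Psi_t(S)\le\alpha(V)+\delta_U(V).\qquad\square$$

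## 3. A NEW GREEDY ALGORITHM FOR THE UNIFORM METRIC LABELING PROBLEM

Let $K=\max\{4,(\ln n)^{1/13}\}$. The algorithm works in phases, each of which multiplies $t$ by $K$. A phase divides $U$ into *windows* and calls a subroutine WIN on each of them. The subroutine selects stars inside its window and is given in Subsection 3.2.

Every selected star $(l,S)$ has $S\subseteq U$. Its *charge* is $f_U(l,S)$ at the moment of selection. The final labeling costs at most the sum of the charges. All ties and free choices are resolved by fixed conventions.

> ALGORITHM WGL$(L,P,c,w)$
>
> **1.** $U\leftarrow P$.
>
> **2.** Repeatedly select a star of minimum charge, until $U=\emptyset$ or the selected star has a charge $y>0$. In the latter case set $t\leftarrow y/n^2$.
>
> **3.** While $U\ne\emptyset$, execute Steps 4–7 (a *phase*).
>
> **4.** Partition $U$ into windows as in Lemma 1(iii).
>
> **5.** Run WIN$(W,t)$ for each window $W$ in turn.
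>
> **6.** $t\leftarrow Kt$.
>
> **7.** While some star with $S\subseteq U$ has $f_U(l,S)\le\Psi_t(S)$, select one.

Fig. 1. Greedy algorithm with windows.

### 3.1 Analysis of the Algorithm

We use the following notation.

- $\sigma$ is a fixed optimum labeling, and $\sigma(u)$ is the *type* of $u$.
- $\nu(A)$ is the cost of $\sigma$ inside $A$: the assignment costs of the objects of $A$ plus the weight of the separated pairs within $A$. Over disjoint sets, these values add up to at most OPT.
- In a call WIN$(W,t)$, the selected stars are $(l_k,T_k)$, the set of objects of $W$ left unassigned is $V_W$, and $F_W=\sum_kf_W(l_k,T_k)$.

The property of WIN that we need, proved in Lemma 7, is
$$F_W+\Psi_{Kt}(V_W)\le\min\Big\{Kt|W|^2,\ \ 4\nu(W)+42\,t|W|^2+2K^{12}\sum_k\nu(T_k)\Big\}.\tag{2}$$
The large coefficient $K^{12}$ multiplies only costs inside the selected sets. These are counted once in the whole execution.

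LEMMA 2. *At the start of every phase, $\Psi_t(U)\le4\,\mathrm{OPT}$. Moreover, Step 2 charges at most* OPT.

PROOF. Let $U_l$ be the set of objects of type $l$ in $U$. Each nonempty $U_l$ gives a star of charge at most $\nu(U)$. Hence $y\le\mathrm{OPT}$, and the first phase starts with $\Psi_t(U)\le tn^2=y$. When Step 7 ends, $\Psi_t(U_l)\le f_U(l,U_l)$ for every $l$. Lemma 1(ii) then gives $\Psi_t(U)\le2\sum_lf_U(l,U_l)\le4\nu(U)$. □

THEOREM 3. *If* WIN *satisfies (2), then* WGL *terminates with total charge $O(\log n/\log\log n)\,\mathrm{OPT}$.*

PROOF. Consider a phase that starts with parameter $t$, and let $\kappa$ be the weight between its windows. Step 5 charges at most $\sum_WF_W+\kappa$ and leaves $U'=\bigcup_WV_W$. By Lemma 1(ii), each charge in Step 7 is at most the resulting decrease of $\Psi_{Kt}(U)$. Step 7 therefore charges at most
$$\Psi_{Kt}(U')\le\sum_W\Psi_{Kt}(V_W)+2\kappa.$$
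So the phase charges at most $3\kappa+\sum_W\big(F_W+\Psi_{Kt}(V_W)\big)$. By (2) and Lemmas 1 and 2, this is at most each of
$$(K+3)\,tn^2\qquad\text{and}\qquad172\,\mathrm{OPT}+2K^{12}\sum_T\nu(T),$$
where $T$ ranges over the sets selected in Step 5.

By the first bound, the phases with $tn^2\le\mathrm{OPT}$ charge at most $2(K+3)\,\mathrm{OPT}$ in total. Every phase has $t\le\Psi_t(U)\le4\,\mathrm{OPT}$, so there are at most $1+\log_K(4n^2)$ other phases. All selected sets are disjoint. The total charge is thus at most
$$\Big(1+2(K+3)+172\big(1+\log_K(4n^2)\big)+2K^{12}\Big)\mathrm{OPT},$$
and the choice of $K$ gives the claim. □

### 3.2 Algorithm WIN

Fix $W$ and $t$, and let $\alpha$ be an optimal dual solution for $\Psi_{Kt}(W)$. Throughout this subsection, all sets are subsets of $W$, and costs are measured in units in which $Kt|W|^2=1$. Write $\delta=\delta_W$, $\|A\|=|A|/|W|$, and $\lambda=K^{-2}\le1/16$. Define
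$$g(A)=\alpha(A)-2\delta(A),\qquad p(l,A)=\alpha(A)-2f_W(l,A).$$
We call $p$ the *profit*. Dual feasibility gives
$$g(A)\le\|A\|^2-\delta(A),\qquad p(l,A)\le\|A\|^2-f_W(l,A).\tag{3}$$

A very profitable star might take a fragment from each of many classes of $\sigma$ and spoil what remains of them. We guard against this with two nonnegative penalties:
$$\iota(A)=\max_{B\subseteq A}g(B)-g(A),\qquad\beta(A)=\max_{B\subseteq A}\ \min\Big\{\|B\|,\ \|A\setminus B\|,\ 1-\frac{w(B,A\setminus B)}{\lambda^5}\Big\}.$$
The first is large when $A$ has a part worth dropping. The second is large when a light cut splits $A$ into two large parts. It is a graded version of the separations used by Kawarabayashi and Thorup [2011] and Chitnis et al. [2016] in parameterized algorithms. The *score* of a star $(l,A)$ is
$$p(l,A)-\frac{\iota(A)+\beta(A)}{\lambda}.$$

> ALGORITHM WIN$(W,t)$
>
> While some star inside $W\cap U$ has score at least $\lambda$, select one of maximum score.

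Fig. 2. Selection inside a window. The scores stay fixed during the call.

For the analysis, let $p^*(A)=\sum_lp(l,A\cap\sigma^{-1}(l))$, and put
$$\Pi(A)=\max_{B\subseteq A}p^*(B),\qquad\iota^*(A)=\Pi(A)-p^*(A).$$
The difference $g(A)-p^*(A)$ is twice the assignment cost plus four times the separation cost of $\sigma$ inside $A$. It is therefore nondecreasing in $A$ and lies in $[0,4\nu(A)]$. In particular, $p^*\le g$ and $0\le\Pi\le1$.

Let $w^\circ$ agree with $w$ on pairs of equal type and vanish on the other pairs. For disjoint $A$ and $B$,
$$p^*(A\cup B)=p^*(A)+p^*(B)+4w^\circ(A,B).\tag{4}$$
It follows that $p^*$ is supermodular.

LEMMA 4. *For all $A,B,C\subseteq W$:*

(a) $p^*(C\cup A)\ge p^*(C)-\iota^*(A)$;

(b) $\iota^*(A\cup B)\le\iota^*(A)+\iota^*(B)$;

(c) *if $B\subseteq A$, then* $\iota^*(B)\le\iota^*(A)+4w^\circ(B,A\setminus B)$;

(d) $\iota(A)\le\iota^*(A)\le\iota(A)+4\nu(A)$.

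PROOF. Supermodularity gives $p^*(C\cup A)-p^*(C)\ge p^*(A)-p^*(C\cap A)\ge-\iota^*(A)$, which is (a). Applying (a) twice to any $C\subseteq A\cup B$ gives (b).

For (c), let $C\subseteq B$. By (4),
$$p^*(C)+p^*(A\setminus B)\le\Pi(A)=p^*(B)+p^*(A\setminus B)+4w^\circ(B,A\setminus B)+\iota^*(A).$$

For (d), note that for $B\subseteq A$ the number $p^*(B)-p^*(A)$ exceeds $g(B)-g(A)$ by an amount in $[0,4\nu(A)]$. □

An *atom* is a nonempty set $Y$ of objects of one type such that, whenever $B\subseteq Y$ and $w(B,Y\setminus B)<\lambda^5$, one of $\|B\|$ and $\|Y\setminus B\|$ is at most $\lambda^3$. Every atom has $\beta(Y)\le\lambda^3$.

LEMMA 5. *Every subset of $W$ can be partitioned into atoms with total $w^\circ$-weight at most $\lambda^2$ between different atoms.*

PROOF. Partition the set by type, and split parts along violating cuts as long as possible. Each split increases by one the number of parts $Y$ with $\|Y\|>\lambda^3$. So there are at most $\lambda^{-3}$ splits, each of weight less than $\lambda^5$. □

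The next lemma is the main step. It shows that a selected star earns almost all the profit that it takes away from $\sigma$.

LEMMA 6. *If* WIN *selects $(l,T)$ when $W\cap U=V$, then*
$$\Pi(V)-\Pi(V\setminus T)\le p(l,T)+39\lambda+2\lambda^{-6}\nu(T).$$

PROOF. Put $v=\nu(T)$. The score is positive, so (3) gives $0\le p(l,T)\le1$ and $\iota(T)+\beta(T)\le\lambda$. If $v\ge\lambda^6$, the claim follows from $\Pi(V)\le1$. Assume $v<\lambda^6$. Then $\iota^*(T)\le2\lambda$ by Lemma 4(d).

Choose $X\subseteq V$ with $p^*(X)=\Pi(V)$, so that $\iota^*(X)=0$. Partition $X\cup T$ into atoms by Lemma 5. Call an atom $Y$ *rich* if $\|Y\cap T\|>4\lambda$. There are at most $1/(4\lambda)$ rich atoms. Let $G$ be their union and $D$ the union of the others. By Lemma 4(a) and (4),
$$\Pi(V)\le p^*(X\cup T)+2\lambda\le p^*(G)+p^*(D)+3\lambda.\tag{5}$$

*Bounding $p^*(D)$.* Let $E=D\cap T$. Summing over the atoms in $D$ and using (3) and (4), we get
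$$p^*(E)\le\sum_{Y\subseteq D}\big(\|Y\cap T\|^2-\delta(Y\cap T)\big)+4\lambda^2\le5\lambda-\delta(E).$$
By Lemma 4(c), $p^*(E)\ge-\iota^*(E)\ge-2\lambda-4\lambda^2\ge-3\lambda$. Hence $\delta(E)\le8\lambda$, and
$$p^*(D)\le p^*(D\setminus T)+p^*(E)+4\delta(E)\le\Pi(V\setminus T)+29\lambda.\tag{6}$$

*Bounding $p^*(G)$.* We claim that
$$p^*(G)\le p(l,T)+7\lambda+2\lambda^{-6}v.\tag{7}$$
This is clear if $G=\emptyset$. Otherwise, let $l'$ be the type of some rich atom, and let $T'$ consist of the objects of type $l'$ in $T$. Then $\|T'\|>4\lambda$, and $1-w(T',T\setminus T')/\lambda^5\ge1-v/\lambda^5>\lambda$. Since $\beta(T)\le\lambda$, we must have $\|T\setminus T'\|\le\lambda$. So all rich atoms have type $l'$.

Let
$$Z=T'\cup G=T'\cup(X\cap G).$$
The star $(l',Z)$ lies inside $V$ and has profit $p^*(Z)$. We compare its penalties with those of $T$. Lemma 4(c) gives $\iota^*(T')\le\iota^*(T)$ and $\iota^*(X\cap G)\le4\lambda^2$. By parts (b) and (d),
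$$\iota(Z)\le\iota(T)+4v+4\lambda^2.\tag{8}$$

We next show that
$$\beta(Z)\le\beta(T)+\lambda^2/4+v/\lambda^5.\tag{9}$$
We may assume $\beta(Z)>0$. Let $B\subseteq Z$ attain it, so that $w(B,Z\setminus B)<\lambda^5$. There are two cases.

- If every rich atom has $\|Y\cap B\|\le\lambda^3$, then $\|B\cap G\|\le\lambda^2/4$, and so $\|B\cap T\|\ge\|B\|-\lambda^2/4$.
- Otherwise, some rich atom has $\|Y\setminus B\|\le\lambda^3$, and so $\|B\cap T\|\ge3\lambda$.

The same argument applies to $Z\setminus B$. Also, $Z\cap T=T'$, so $w(B\cap T,T\setminus B)\le w(B,Z\setminus B)+v$. The subset $B\cap T$ of $T$ therefore shows that
$$\beta(T)\ge\min\{3\lambda,\ \beta(Z)-\lambda^2/4-v/\lambda^5\}.$$
As $\beta(T)\le\lambda$, inequality (9) follows.

The score of $(l,T)$ is at least that of $(l',Z)$. With (8) and (9), this gives $p^*(Z)\le p(l,T)+5\lambda+2\lambda^{-6}v$. Lemma 4(a) gives $p^*(G)\le p^*(Z)+\iota^*(T')\le p^*(Z)+2\lambda$. This proves (7), and combining (5), (6), and (7) proves the lemma. □

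LEMMA 7. WIN *satisfies (2).*

PROOF. Write $V=V_W$ and $F=F_W$. Every selected star has profit at least $\lambda$. By (3), it satisfies $f_W(l_k,T_k)\le\|T_k\|^2$ and $\|T_k\|\ge1/K$. The first fact and Lemma 1(i) give $F+\Psi_{Kt}(V)\le1$, which is the first bound in (2). The second shows that at most $K$ stars are selected.

Choose $X\subseteq V$ with $p^*(X)=\Pi(V)$, and partition it by Lemma 5. Each atom $Y$ has $\beta(Y)\le\lambda^3$, and $\iota(Y)\le4\lambda^2$ by Lemma 4(c) and (d). With its own type as label, $Y$ has score below $\lambda$, because WIN has stopped. Hence
$$p^*(Y)\le\min\{6\lambda,\|Y\|^2\}\le\sqrt{6\lambda}\,\|Y\|.$$
By (4), $\Pi(V)\le\sqrt{6\lambda}+4\lambda^2\le3/K$.

Summing Lemma 6 over the selected stars now yields
$$\alpha(W)-4\nu(W)\le p^*(W)\le\Pi(W)\le\alpha(W\setminus V)-2F+\frac{42}K+2K^{12}\sum_k\nu(T_k).$$
By Lemma 1(iv), $\Psi_{Kt}(V)\le\alpha(V)+\delta(V)\le\alpha(V)+F$. Therefore
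$$F+\Psi_{Kt}(V)\le\alpha(V)+2F\le4\nu(W)+\frac{42}K+2K^{12}\sum_k\nu(T_k).$$
In the original units, $42/K$ is $42\,t|W|^2$. □

THEOREM 8. *There is a star rule, with unrestricted running time, whose approximation factor for the UMLP is $O(\log n/\log\log n)$.*

PROOF. By Theorem 3 and Lemma 7, it remains to check that WGL is a star rule. Its execution is a sequence of selection loops: Step 2, the calls of WIN, and the executions of Step 7. In each loop, the eligibility and rank of a star depend only on its record, on $w$, and on the earlier selections.

Given the earlier selections, list the current loop and the loops that would follow it if nothing more were selected. This list does not depend on unseen assignment costs. Order the records by the first loop in which they are eligible, and then by their rank in that loop. Put all remaining records last. The first star of the instance in this order is the next selection of WGL. Its record also tells the rule which loop has been reached. □

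## 4. THE BEST FACTOR OF A STAR RULE IS $\Theta(\log n/\log\log n)$

We hide a cheap curve that divides a grid in two. Each selected star lies on one side of some curve that is still possible. An adversary then moves the curve away from the star in most columns. It can always do so because its patterns are cyclic shifts of one another. As in Condorcet's voting cycle, each pattern lies below the next one in all positions but one.

*The grid.* Fix an integer $r\ge1$, and let $q=4r$. For $0\le i\le r$ put
$$N_i=q^{r-i},\qquad R_i=\big(q(q+1)\big)^{r-i},$$
and let $N=N_0$. The objects are the pixels of a grid with $N$ columns and $R_0$ rows.

The whole grid is the *box of level* 0. A box of level $i<r$ is divided into $q$ equal vertical *strips* and $q(q+1)$ equal horizontal *layers*. The intersections of strips and layers are its *cells*, and these are the boxes of level $i+1$. Thus a box of level $i$ has $N_i$ columns and $R_i$ rows, and a box of level $r$ is a pixel. The layers of a box are grouped into $q+1$ *bands*, each of $q$ consecutive layers.

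Vertical edges have weight 1. Take a horizontal edge, and let $i$ be the largest level at which its two ends share a box. Its weight is
$$\omega_i=\frac{N_i}{q^2R_{i+1}}.$$
Since $\omega_{i+1}=(q+1)\omega_i$, every horizontal edge inside a box of level $i$ weighs at least $\omega_i$. All other separation costs are zero.

*Curves.* Number the strips of a box from left to right, and the layers of each band from bottom to top, by $0,\dots,q-1$. For a band $b$ and $s\in\mathbb Z_q$, the *staircase* $(b,s)$ has one cell in each strip $j$, namely the cell in layer $(j+s)\bmod q$ of $b$.

A *curve* in a box of level $r$ is its pixel. A curve in any other box is obtained by choosing a staircase and a curve in each of its cells. A curve in the whole grid has one pixel in each column. Its *lower side* consists of the pixels on or below it, and its *upper side* of those on or above it.

LEMMA 9. *For every curve in the grid, the edges leaving its lower side weigh less than $2N$.*

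PROOF. Vertical edges contribute at most $N$. Consider a box of level $i<r$ used by the curve. Between consecutive strips, the height of the curve changes by at most $2R_{i+1}$, except at most once, where it changes by at most $qR_{i+1}$. These changes cost at most $3qR_{i+1}\omega_i=3N_i/q$. Each level thus contributes at most $3N/q$, and all levels together at most $3N/4$. □

*The adversary.* Fix a star rule. Let $L$ have $n+2$ labels, and let $M=rN$. As usual for priority algorithms [Borodin et al. 2003], we first simulate a run and fix the instance afterwards.

For a box or band $Q$, let $d(Q)$ be the current number of columns that have an assigned pixel inside $Q$. The adversary keeps a family of *open* boxes whose column sets partition the columns. Initially only the whole grid is open. Let $d_0(Q)$ be the value of $d(Q)$ when $Q$ is opened. A band $b$ of an open box $Q$ of level $i<r$ is *clean* if
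$$d(b)\le d_0(Q)+N_i/q.$$
To *close* $Q$, the adversary fixes a staircase in it and opens the $q$ cells of that staircase. A curve in the grid is *alive* if it follows all fixed staircases and uses a clean band in each open box of level below $r$.

A record $(l,S,a)$ is a *candidate* if the following conditions hold.

- The label $l$ has not been selected before, and $a\in\{0,M\}^S$.
- The *zero set* $\{u\in S:a_u=0\}$ lies in one side of an alive curve.
- The set $S\cap U$ is nonempty and is contained in the zero set.

At each step, the adversary gives the rule the first candidate in the rule's current order. Let $\gamma$ be an alive curve witnessing the second condition. After the assignment, the adversary closes every open box $Q$ of level below $r$ that has no clean band left. Suppose that $\gamma$ uses the staircase $(b,s)$ in $Q$. The adversary fixes $(b,s+1)$ if the zero set lies in the lower side of $\gamma$, and $(b,s-1)$ otherwise.

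All bands of a newly opened box are clean. Hence, before every step, each open box of level below $r$ has a clean band, and an alive curve exists. Its sides cover the grid, and there are at most $n$ steps, so a candidate exists while $U\ne\emptyset$. The band $b$ above was clean before the step. Therefore the set of alive curves only shrinks.

For a box $Q$ of level $i$ that is ever opened, put $e(Q)=N_i-d_0(Q)$. Let $e_i$ be the sum of $e(Q)$ over all such boxes of level $i$.

LEMMA 10. *For every $i\le r$, we have $e_i\ge N/2$.*

PROOF. Suppose that a box $Q$ of level $i$ is closed with the staircase $(b,s+1)$; the other case is symmetric. In all strips but one, the new cell is directly above the cell used by $\gamma$. Such a cell contains no pixel assigned in this step. The band $b$ was clean before the step, and the exceptional strip has $N_i/q$ columns. Hence the opened cells $C$ satisfy $\sum_Cd_0(C)\le d_0(Q)+2N_i/q$, that is,
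$$\sum_Ce(C)\ge e(Q)-2N_i/q.$$

Suppose instead that an opened box $Q$ of level $i<r$ is never closed. Then it has a clean band when all pixels are assigned, so $e(Q)\le N_i/q$.

The opened boxes of one level have disjoint column sets. Summing over them gives $e_{i+1}\ge e_i-2N/q$. Since $e_0=N$ and $q=4r$, the lemma follows. □

LEMMA 11. *The labeling produced by the simulated run has separation cost at least $rN/2$.*

PROOF. For a closed box $Q$ of level $i$, let $E_Q$ be the set of edges inside $Q$ that do not lie inside a single cell of its fixed staircase. These sets are pairwise disjoint. We claim that the separated edges of $E_Q$ weigh at least $\sum_Ce(C)$, where $C$ ranges over the cells of that staircase. Summing the claim over all closed boxes gives $e_1+\dots+e_r\ge rN/2$.

Consider the moment when $Q$ is closed. No label is used twice, so every edge from an assigned pixel to an unassigned one will be separated.

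Suppose first that some row of $Q$ is entirely assigned. Each cell $C$ of the staircase has $e(C)$ columns with no assigned pixel in $C$. Each of these columns contains, inside $Q$, a vertical edge from an assigned pixel to an unassigned one. The assigned end is outside $C$, so the edge belongs to $E_Q$. This proves the claim in this case.

Suppose now that every row of $Q$ has an unassigned pixel. Take any of the $q$ bands that do not contain the fixed staircase. It is not clean, so more than $N_i/q$ of its columns have an assigned pixel in it.

- If none of these columns is entirely assigned within the band, each contains a separated vertical edge of the band.
- If one of them is, then each of the $qR_{i+1}$ rows of the band contains a separated horizontal edge. These edges weigh at least $qR_{i+1}\omega_i=N_i/q$.

Either way, the band contributes at least $N_i/q$. The $q$ bands contribute at least $N_i\ge\sum_Ce(C)$. □

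THEOREM 12. *For each $r\ge1$ there is a weighted grid with $n=\big(16r^2(4r+1)\big)^r$ pixels that has the following property. For every deterministic star rule, there are assignment costs on $n+2$ labels, taking only two values, for which the rule returns a labeling of cost greater than $(r/4)\,\mathrm{OPT}$.*

PROOF. Run the simulation. Let $l_k$ and $Z_k$ be the label and the zero set of the $k$th record. Give $l_k$ cost 0 on $Z_k$. Choose a curve that is alive at the end, and give two unused labels cost 0 on its lower and upper sides, respectively. Set all other assignment costs to $M$. Every simulated record is a star of this instance, and $\mathrm{OPT}<2N$ by Lemma 9.

Now run the rule on this instance, and suppose that it agrees with the simulation before step $j$. Consider a star that meets $U$ and has cost 0 on all its unassigned objects. Its label is not $l_k$ with $k<j$, because $Z_k$ is already assigned. So its label is some $l_k$ with $k\ge j$, or one of the two labels of the final curve. In both cases the label is still unused. Its zero set lies in a side of a curve that is alive at step $j$ or later, and hence alive at step $j$. The star is therefore a candidate at step $j$.

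The simulated record is the first candidate. So at step $j$ the rule either selects that record or assigns some object at cost $M=rN$. If the latter never happens, Lemma 11 applies. In both cases the labeling costs at least $rN/2>(r/4)\,\mathrm{OPT}$. □

COROLLARY 13. *On instances with at most $n$ objects, the best approximation factor of a deterministic star rule, with unrestricted running time, is $\Theta(\log n/\log\log n)$.*

PROOF. The grid of Theorem 12 has at most $(5r)^{3r}$ pixels. Taking the largest $r$ with $(5r)^{3r}\le n$ gives the lower bound $\big(\frac1{12}-o(1)\big)\ln n/\ln\ln n$. The upper bound is Theorem 8. □

## 5. CONCLUDING REMARKS

Minimum amortized cost is not the best rule for selecting stars, but no deterministic star rule improves on it by more than a factor $O(\log\log n)$. In particular, no such rule achieves a constant factor, even on weighted pixel grids.

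The purpose of WGL is to show that the lower bound is tight. A direct implementation takes exponential time, and we do not know whether a polynomial-time star rule attains the same factor. Our lower bound does not cover randomized rules, rules that may relabel objects, or rules that rank a star using the costs of its label outside the star.
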